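# Learning Regular ω-Languages from Games by Combinations of DFAs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a deterministic algorithm that learns an arbitrary regular ω-language $L$ in time polynomial in the size of a smallest deterministic parity automaton for $L$. It uses membership queries in which the ultimately periodic word is replaced by a finite game graph. The answer is one bit, namely who wins if $L$ is the winning condition. Given a bound on the size of $L$, the algorithm needs neither equivalence queries nor counterexamples. Its output is a canonical combination of DFAs, and the size bound only has to cover this output, which can be exponentially smaller than every deterministic parity automaton. The algorithm also works with Markov decision processes in place of games, where all queries can be answered in polynomial time from an automaton for $L$. As a consequence, a class of regular languages of infinite trees with unbounded parity index is learnable in polynomial time from membership and equivalence queries.

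**Keywords and phrases** parity automata, active learning, infinite games, safe languages, infinite trees

## 1 Introduction

Angluin's algorithm [2] infers the minimal DFA of a regular language in polynomial time from membership and equivalence queries. Maler and Pnueli [18] extended it to deterministic weak automata on infinite words. Both algorithms identify a state with the language that it accepts. This fails for deterministic Büchi and parity automata (DBAs and DPAs), which may need many states that accept the same language.

The literature offers several ways around this difficulty. Families of DFAs can be learned for all regular ω-languages [4], but they can be exponentially larger than DPAs. DPAs can be learned in polynomial time with loop-index queries [19], but these reveal the behavior of one particular automaton. In passive learning, there are polynomial-time learners for DBAs [7] and DPAs [8] with exponential bounds on the data, and a learner with polynomial data for history-deterministic co-Büchi automata [17].

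Our starting point is the DBA learner of Bohn and Löding [7]. It is based on the language $\mathcal K_q$ of the finite words that do not begin a rejecting loop at the state $q$. Each $\mathcal K_q$ has a DFA of linear size. However, their learner cannot address a single state among equivalent ones. It therefore works with the intersection of the $\mathcal K_q$ over all equivalent states, whose DFA can be exponential [7, Lemmas 8 and 9, Proposition 14].

We show how to learn the individual languages that make up this intersection, and their analogues for every priority of a DPA, by questions about the target language alone. An ultimately periodic word is a finite graph without branching. In a *game query* the graph may branch, each choice belongs to one of two players, and the learner is told who wins. Our main result is the following (Theorem 11 and Proposition 13).

> Every regular ω-language $L$ has a canonical representation by DFAs, whose size $\|L\|$ is at most $(d+1)n(n+1)$ if $L$ has a DPA with $n$ states and $d$ priorities. Given any $N\ge\|L\|$, this representation can be computed from game queries in deterministic time polynomial in $N$ and the alphabet size.

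The algorithm has three ingredients.

- A game decides whether *one and the same* state meets a list of requirements, although the learner cannot name that state.
- An active DFA learner is run against a target that is not fixed in advance. Each positive answer narrows down the set of states that it may be learning.
- The DFAs found for one level of the parity condition confine the games that are played for the next level.

The closest query model is that of Angluin, Antonopoulos and Fisman [3]. They learn the set of infinite trees all of whose paths lie in $L$, so their membership queries are one-player games. They reduce this problem to learning $L$ on words, and obtain polynomial time when $L$ is deterministic weak. For the two-player version of their tree languages we obtain polynomial time for every regular $L$ (Corollary 15). Our letter-by-letter search for counterexamples from yes/no answers is similar to one in [3].

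The representation itself is built from known ideas. Maximal safe languages come from the theory of history-deterministic co-Büchi automata [16, 1], and the decomposition into levels goes back to [9]. The result is a close relative of the chains of co-Büchi automata in [12] and the layered automata in [10]. Our games are a bounded variant of Banach–Mazur games, see [20]. The contribution of this paper is the learning algorithm.

Game queries are stronger than membership queries on words. We do not settle whether DPAs can be learned in polynomial time from membership and equivalence queries on ultimately periodic words. Also, the output of our learner is not a DPA.

Section 2 fixes the terminology. Section 3 describes the learner and Section 4 proves it correct. Section 5 bounds the size of the output and derives the consequences for trees and for passive learning.

## 2 Preliminaries

Let $\Sigma$ be a finite alphabet. We write $\Sigma^{\le \ell}$ for the words of length at most $\ell$, $\mathsf{Prf}(w)$ for the set of finite prefixes of $w$, and $x^{-1}K=\{y\mid xy\in K\}$. The target language is $L\subseteq\Sigma^\omega$. The *value* of an ω-word is $0$ if it is in $L$, and $1$ otherwise. We write $u\sim v$ if $u^{-1}L=v^{-1}L$, and $[u]$ for the class of $u$. For a deterministic transition system $\mathcal T$, the state reached on $u$ is $\mathcal T(u)$. The size of a DFA is its number of states.

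A DPA $\mathcal A$ is a complete deterministic transition system with a natural number, its *priority*, on each transition. All states are assumed to be reachable. A *loop* is the set of transitions of a nonempty closed walk, and its *value* is its least priority modulo 2. A word is accepted if the transitions that its run takes infinitely often form a loop of value 0. A DBA is a DPA with priorities 0 and 1. If $\mathcal A$ accepts $L$, then all words leading to a state $q$ lie in one class of $\sim$, which we denote by $[q]$.

An *arena* is a finite directed graph with an initial vertex. Each vertex belongs to Player 0 or Player 1, and each edge is labeled by a letter or by $\varepsilon$. Every vertex has a successor, and every cycle carries a letter. The owner of the current vertex chooses the next edge, so a play spells an ω-word. We write $uG$ for the arena $G$ preceded by a path that spells $u$.

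A *game query* consists of an arena $G$ and a bit $b$, and asks whether Player $b$ wins $G$. We allow two readings, one of which is fixed throughout.

- In the *sure* reading, Player $b$ wins if he has a strategy under which every play spells a word of value $b$.
- In the *almost-sure* reading, the other player chooses edges uniformly at random. Player $b$ wins if he has a strategy that yields value $b$ with probability 1.

Without branching, both are ordinary membership queries. In the almost-sure reading the arena is a Markov decision process, and the query can be answered in polynomial time from a DPA for $L$ [6, 11].

We use two known results.

▶ **Theorem 1** ([2])**.** *There is a deterministic algorithm* AL *that learns any regular language $K$ from membership and equivalence queries. Its hypotheses are no larger than the minimal DFA of $K$. Its running time is polynomial in $|\Sigma|$, the size of that DFA, and the length of the longest counterexample.*

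▶ **Theorem 2** ([13] for the sure and [11] for the almost-sure reading)**.** *If a player wins a finite game with a parity condition, then he wins with a positional strategy, that is, with one fixed edge at each of his vertices.*

We apply Theorem 2 to the product of an arena and a DPA, where $\varepsilon$-edges get a priority above all others. Restrict the product to a positional winning strategy of Player $b$, and take a reachable bottom strongly connected component. Then *the transitions of the DPA in this component form a loop of value $b$*. In the sure reading, this is because some play takes exactly the edges of the component infinitely often. In the almost-sure reading, such plays have positive probability.

## 3 A Learner for Regular ω-Languages

In this section we introduce the learner GameInf. We first explain the idea, then define the object that is learned, and finally give the algorithm.

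### High-Level Description of the Idea

Suppose that $L$ is accepted by a DBA whose states are all equivalent. Call a word *safe* for $q$ if it begins a rejecting loop at $q$. So the safe words are the complement of $\mathcal K_q$.

To find out whether $x_1,\dots,x_k$ are safe for a common state, we let the players repeat the following round. Player 0 chooses one of the $x_i$, and then Player 1 appends a word of bounded length. If a common state $q$ exists, then Player 1 wins from $q$ by always completing a rejecting loop. Since all states are equivalent, he wins the game. Conversely, he has to move before he knows the next $x_i$, and this forces a winning strategy to keep returning to a state for which all $x_i$ are safe.

We now run AL and keep a list of the words that we have declared safe. A new word is declared safe if some state is compatible with it and with the whole list. Every state that is compatible with the final list then agrees with all our answers. So AL behaves as if it had been learning one small DFA from the start.

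▶ **Example 3.** Let $L\subseteq\{a,b\}^\omega$ consist of the words with infinitely many occurrences of $aa$ or $bb$. A DBA for $L$ remembers the last letter. Its two states are equivalent, and their safe languages are $\mathsf{Prf}((ab)^\omega)$ and $\mathsf{Prf}((ba)^\omega)$.

If AL asks about $a$, the answer is "yes". If it then asks about $b$, we play the game for the list $a,b$. Player 0 wins by repeating the previous letter, so the answer is "no". This run of AL ends with $\mathsf{Prf}((ab)^\omega)$. The next run starts with the requirement that some word outside this language is safe, and it finds $\mathsf{Prf}((ba)^\omega)$. ◀

For a DPA we continue inside the languages just learned, with the roles of the players exchanged.

### Safe Profiles

Fix a DPA $\mathcal A$ for $L$ with $n$ states and $d$ priorities. It is used only in the analysis. Let $E_0$ be the set of all its transitions. For $j\ge1$, let $E_j$ be the union of all loops that are contained in $E_{j-1}$ and have value $j \bmod 2$.

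A state is *active at level $j$* if a transition of $E_j$ leaves it. Let $S_j(q)$ be the set of finite words whose run from $q$ stays in $E_j$. For a class $c$ of $\sim$, let $\mathcal M_j(c)$ be the set of inclusion-maximal languages in
$$\{S_j(q)\mid [q]=c \text{ and } q \text{ is active at level } j\}.$$
In particular, $\mathcal M_0(c)=\{\Sigma^*\}$.

▶ **Definition 4.** *A* profile *consists of a deterministic transition system $\mathcal T$ and finite sets $\mathcal D_{j,c}$ of DFAs, indexed by levels $j\geq 0$ and states $c$ of $\mathcal T$. Only finitely many of these sets are nonempty, and each $\mathcal D_{0,c}$ consists of a DFA for $\Sigma^*$.*

*The* depth *of $\alpha\in\Sigma^\omega$ is the largest $j$ for which there are a factorization $\alpha=uw$ and $D\in\mathcal D_{j,\mathcal T(u)}$ with $\mathsf{Prf}(w)\subseteq L(D)$. The profile accepts the words of even depth.*

*The* safe profile *of $\mathcal A$ consists of the transition system of $\sim$ and the minimal DFAs of the languages in the sets $\mathcal M_j(c)$. Its size $\|\mathcal A\|$ is the sum of the sizes of these DFAs over all $j$ and $c$.*

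Level 0 alone contributes the number of classes of $\sim$ to $\|\mathcal A\|$. We write $\mathsf{depth}(\alpha)$ for the depth in the safe profile.

▶ **Lemma 5.**

1. *$\mathcal M_j(c)=\emptyset$ for $j>d$.*
2. *Let $M\in\mathcal M_j([u])$ and $x\in M$. Then $x^{-1}M$ is contained in a member of $\mathcal M_j([ux])$. If $j\ge1$, there is $y\ne\varepsilon$ with $(xy)^{-1}M=M$ and $uxy\sim u$.*
3. *Every member of $\mathcal M_{j+1}(c)$ is contained in a member of $\mathcal M_j(c)$. If $j\ge1$, it is strictly contained in one.*
4. *The safe profile accepts $L$.*

**Proof.** For $j\ge1$, the set $E_j$ is a union of loops and hence a disjoint union of strongly connected components. Let $e$ be a transition of least priority in such a component. Every loop in $E_j$ through $e$ has the parity of this priority as its value. One of these loops has value $j\bmod 2$ by the definition of $E_j$. So all of them do, and $e\notin E_{j+1}$.

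By induction, $E_{j+1}$ avoids the $j$ smallest priorities, which proves (1). Moreover, $S_{j+1}(q)\subseteq S_j(q)$. If $j\ge1$ and $q$ is active, then the inclusion is strict, because a transition $e$ as above can be reached from $q$ within $E_j$. This proves (3).

For (2), let $M=S_j(q)$, and let $q'$ be reached from $q$ on $x$. Then $q'$ is active, $[q']=[ux]$, and $x^{-1}M=S_j(q')$. For $j\ge1$, take for $y$ the label of a nonempty walk in $E_j$ from $q'$ to $q$.

For (4), define the level of an infinite run as the largest $j$ such that the run eventually stays in $E_j$. The transitions that it takes infinitely often form a loop in $E_j$ that is not contained in $E_{j+1}$. This loop therefore has value $j\bmod 2$. By definition, $\mathsf{depth}(\alpha)$ is the largest level of a run on $w$ from $q$, taken over all $\alpha=uw$ and all $q$ with $[q]=[u]$. Each of these runs is accepting if and only if $\alpha\in L$. ◀

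### Formal Description of the Learner

GameInf receives a number $N\ge\|\mathcal A\|$ and sets $\ell=N^4$ and $m=4N^5$. It maintains a transition system $\mathcal T$, initially with one state, such that $u\sim v$ implies $\mathcal T(u)=\mathcal T(v)$. All states of $\mathcal T$ are reachable, so there are at most $N$ of them. We describe three subroutines and then the main loop.

**Step 1: Learning the maximal members of a family.** A *condition* has the form $\mathsf{all}\,X$ or $\mathsf{some}\,X$, where $X$ is a finite set of words given by an acyclic partial DFA. A language $K$ satisfies $\mathsf{all}\,X$ if $X\subseteq K$, and it satisfies $\mathsf{some}\,X$ if $X\cap K\neq\emptyset$. We write $K\models\Phi$ if $K$ satisfies every condition in the list $\Phi$. This property is preserved when $K$ grows.

Let $\mathcal F$ be an unknown family of languages, and let $\mathsf{Sat}(\Phi)$ tell whether some $K\in\mathcal F$ satisfies $\Phi$. For a set $\mathcal D$ of DFAs, put
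$$\mathsf{Out}(\mathcal D)=\{\mathsf{some}\,(\Sigma^{\le\ell}\setminus L(D))\mid D\in\mathcal D\}.$$
If $X$ has at least two words and $p$ is their longest common prefix, then the *parts* of $X$ are the nonempty sets among $X\cap\{p\}$ and $X\cap pa\Sigma^*$ for $a\in\Sigma$.

**Algorithm 1** Max.

```
𝒟 ← ∅
while Sat(Out(𝒟)) do
    Φ ← Out(𝒟)
    Simulate AL and answer its queries as follows:
    Query mem(x)
        if Sat(Φ + all {x}) then add all {x} to Φ and answer "yes"
        else answer "no"
    Query equiv(H)
        X ← Σ^{≤ℓ} ∩ L(H),  Y ← Σ^{≤ℓ} \ L(H)
        if Sat(Φ + some Y) then
            while |Y| > 1 do
                replace Y by a part Z with Sat(Φ + some Z)
            add all Y to Φ and return the word in Y as counterexample
        else if not Sat(Φ + all X) then
            while |X| > 1 do
                go through the parts Z of X, adding all Z to Φ
                    as long as Sat(Φ + all Z) holds
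                replace X by the first part for which it fails
            return the word in X as counterexample
        else
            add all X to Φ, stop AL, add the minimal DFA of L(H) to 𝒟
return 𝒟
```

▶ **Lemma 6.** *Suppose that $\mathcal F$ has at most $N$ members, each with a DFA of size at most $N$. Then* Max *returns the minimal DFAs of the maximal members of $\mathcal F$. Counting each call of* Sat *as one step, it takes time polynomial in $N$ and $|\Sigma|$.*

**Proof.** During a simulation of AL, the following invariant holds: some member of $\mathcal F$ satisfies $\Phi$, and every such member agrees with all answers given so far.

A condition is added only if the list remains satisfiable. A word is reported to be in the target only after $\Phi$ requires it. A word is reported to be outside only if no member satisfying $\Phi$ contains it, and this remains true as $\Phi$ grows.

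We have to check that the two searches can be carried out. If a language meets $Y$, then it meets a part of $Y$. In the second search, $\Phi$ is satisfiable and $\Phi+\mathsf{all}\,X$ is not. Hence $X$ is nonempty, and the test fails for some part. The same two properties then hold for this part and the extended list. Both searches take at most $\ell+1$ iterations, and all their sets have acyclic DFAs of polynomial size.

By the invariant, the simulation is at every moment an initial part of a correct run of AL for some member of $\mathcal F$, with counterexamples of length at most $\ell$. By Theorem 1, the hypotheses have size at most $N$, and the simulation stops after polynomially many steps.

When it stops, every $K\in\mathcal F$ with $K\models\Phi$ agrees with $L(H)$ on $\Sigma^{\le\ell}$. As $\ell\ge N^2$, this means $K=L(H)$. Every superset of $K$ also satisfies $\Phi$, so $L(H)$ is a maximal member of $\mathcal F$. It is new because it satisfies $\mathsf{Out}(\mathcal D)$. Thus there are at most $N$ simulations.

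At termination, each $K\in\mathcal F$ satisfies $K\cap\Sigma^{\le\ell}\subseteq L(D)$ for some $D\in\mathcal D$. Again $\ell\ge N^2$ gives $K\subseteq L(D)$. So no maximal member is missing. ◀

**Step 2: The arenas.** Let $j\ge1$, let $c$ be a state of $\mathcal T$, let $D$ be a DFA for a prefix-closed language, and let $\Phi$ be a list of conditions. We drop conditions of the form $\mathsf{all}\,\emptyset$. In the game $G(j,c,D,\Phi)$, Player $j\bmod 2$ is called *prover* and the other player is called *challenger*. They repeat the following round.

1. Challenger selects a condition from $\Phi$, or the condition $\mathsf{all}\,\{\varepsilon\}$.
2. A word from the set of this condition is spelled. It is chosen by challenger for $\mathsf{all}$, and by prover for $\mathsf{some}$.
3. Prover spells between $1$ and $m$ further letters.

Prover *fails* in three cases: he has to choose from the empty set, the word spelled since the start of the game leaves $L(D)$, or $\mathcal T$ started in $c$ is not in $c$ at the end of a round.

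A vertex records the position within the round and the states of $\mathcal T$ and $D$. The words in item 2 are spelled along the trimmed DFA of the condition. So the graph has polynomial size.

We delete all vertices from which challenger can force a failure, which takes polynomial time. In the remaining arena challenger keeps all his moves, and prover's strategies are exactly those that never fail. We define
$$\mathsf{Win}(G)=\{u\in\Sigma^*\mid \text{prover wins } uG\},$$
and put $\mathsf{Win}(G)=\emptyset$ if the initial vertex was deleted.

**Step 3: Evaluating an arena.**

▶ **Lemma 7.** *$\mathsf{Win}(G)$ is a union of classes of $\sim$. Its minimal DFA can be computed from game queries in time polynomial in $N$, $|\Sigma|$ and the size of $G$.*

**Proof.** The winner of $uG$ depends only on $u^{-1}L$. So $\mathsf{Win}(G)$ is a union of classes and has a DFA of size at most $N$. We apply Lemma 6 to the family $\{\mathsf{Win}(G)\}$, for which conditions can be checked one at a time.

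A condition on the empty set needs no query. For nonempty $X$, we put the trimmed DFA of $X$ in front of $G$. If challenger controls this part, then prover wins if and only if $X\subseteq\mathsf{Win}(G)$. If prover controls it, then he wins if and only if $X\cap\mathsf{Win}(G)\ne\emptyset$. This holds in both readings. ◀

To *evaluate* $G$, the learner computes this DFA and forms the reachable part of its product with $\mathcal T$. If the product has more states than $\mathcal T$, then it replaces $\mathcal T$, and the learner *restarts* Step 4. The new $\mathcal T(u)$ still depends only on $[u]$, so there are fewer than $N$ restarts. If there is no restart, then membership of $u$ in $\mathsf{Win}(G)$ depends only on $\mathcal T(u)$.

**Step 4: The main loop.** For each state $c$ of $\mathcal T$, let $\mathcal D_{0,c}$ consist of the minimal DFA for $\Sigma^*$. For $j=1,2,\dots$ and each $c$, compute $\mathcal D_{j,c}$ by running Max with the following procedure.

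> $\mathsf{Sat}_{j,c}(\Phi)$: Evaluate $G=G(j,c,D,\Phi)$ for every $D\in\mathcal D_{j-1,c}$. Answer "yes" if one of the sets $\mathsf{Win}(G)$ contains the words $u$ with $\mathcal T(u)=c$.

Stop at the first level at which all $\mathcal D_{j,c}$ are empty, and return the resulting profile.

## 4 Completeness of the Learning Algorithm

We show that GameInf returns the safe profile. During the execution, $\mathcal T$ may still identify inequivalent words. We therefore consider the families
$$\mathcal F_{j,c}=\bigcup_{u:\ \mathcal T(u)=c}\mathcal M_j([u]),$$
which meet the size assumptions of Lemma 6. We first prove that $\mathsf{Sat}_{j,c}$ is correct for $\mathcal F_{j,c}$, and then that the learner cannot finish while $\mathcal T$ is too coarse. Both arguments use the following sufficient condition for prover to win.

▶ **Lemma 8.** *Let $\Gamma$ be a strongly connected, partial deterministic transition system with at least one transition and at most $N^3$ states. Let $P$ be the set of words that can be read from its state $s$. Let $u\in\Sigma^*$ and $i\ge0$ be such that*

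- *(a) $uy\sim u$ for every $y$ that leads from $s$ to $s$, and*
- *(b) $P$ is contained in a member of $\mathcal M_i([u])$ and in no member of $\mathcal M_{i+1}([u])$.*

*If $j\equiv i \pmod 2$, $P\subseteq L(D)$ and $P\models\Phi$, then $u\in\mathsf{Win}(G(j,\mathcal T(u),D,\Phi))$.*

**Proof.** Let $g$ be the number of states of $\Gamma$. We construct a nonempty word $z$ that leads from $s$ to $s$ and belongs to no member of $\mathcal M_{i+1}([u])$.

Start with the label $z$ of a cycle through $s$ of length at most $g$, and go through the at most $N$ members $M$. Suppose that $z\in M$. By Lemma 5(2) and (a), $z^{-1}M$ is contained in a member of $\mathcal M_{i+1}([u])$. By (b), there is a word $x\in P\setminus z^{-1}M$, and a shortest one has length at most $gN$. Append $x$ to $z$, followed by fewer than $g$ letters that lead back to $s$. All members are prefix-closed, so $z$ stays outside those already treated. In the end,
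$$|z|\le g+N(gN+g)\le 3gN^2.$$

Prover plays so that every round starts in $s$. Since $P\models\Phi$, each word that challenger can choose is in $P$, and prover can choose a word in $P$ when it is his turn. He then returns to $s$ and appends $z$. This takes at most $4gN^2\le m$ letters. He never fails, by $P\subseteq L(D)$ and (a).

Let $w$ be the word spelled by such a play. From $\mathsf{Prf}(w)\subseteq P$ we get $\mathsf{depth}(uw)\ge i$. Suppose that the depth is larger. By Lemma 5(2) and (3), for every factorization $w=xw'$ with $x$ long enough, $\mathsf{Prf}(w')$ is contained in a member of $\mathcal M_{i+1}([ux])$. Choose $x$ so that it ends just before prover appends $z$. Then $ux\sim u$ and $z\in\mathsf{Prf}(w')$, which contradicts the choice of $z$.

So the depth is $i$. By Lemma 5(4), $uw$ has value $j\bmod 2$. Prover wins every play, and hence he wins in both readings. ◀

▶ **Lemma 9.** *Let $j\ge1$, and suppose that $\mathcal D_{j-1,c}$ consists of DFAs for the maximal members of $\mathcal F_{j-1,c}$. If $\mathsf{Sat}_{j,c}(\Phi)$ causes no restart, then it answers "yes" if and only if some member of $\mathcal F_{j,c}$ satisfies $\Phi$.*

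**Proof.** Suppose that $M\in\mathcal M_j([u])$ satisfies $\Phi$, where $\mathcal T(u)=c$. By Lemma 5(3), there is $D\in\mathcal D_{j-1,c}$ with $M\subseteq L(D)$.

Let $\Gamma$ have the states $([ux],x^{-1}M)$ for $x\in M$, with an $a$-transition from the state of $x$ to that of $xa$ whenever $xa\in M$. Let $s=([u],M)$. Then $\Gamma$ has at most $N^2$ states, $P=M$, and (a) holds. By Lemma 5(2), $\Gamma$ is strongly connected and has a transition.

If $M$ were contained in a member of $\mathcal M_{j+1}([u])$, then by Lemma 5(3) it would be strictly contained in a member of $\mathcal M_j([u])$, contrary to its maximality. So (b) holds with $i=j$. Lemma 8 gives $u\in\mathsf{Win}(G(j,c,D,\Phi))$. As there is no restart, this set contains all words leading to $c$, and the answer is "yes".

Conversely, suppose that the answer is "yes" because of $G=G(j,c,D,\Phi)$. We have $L(D)=S_{j-1}(q_0)$ for a state $q_0$ that is reached by a word $u$ with $\mathcal T(u)=c$. Since $u\in\mathsf{Win}(G)$, prover wins the product of $G$ with $\mathcal A$ started in $q_0$. Fix a positional winning strategy, and a reachable bottom component $B$ of the product restricted to this strategy.

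The transitions of $\mathcal A$ in $B$ form a loop of value $j\bmod 2$. Every finite play spells a word in $S_{j-1}(q_0)$, so this loop is contained in $E_{j-1}$. Hence it is contained in $E_j$.

Rounds have bounded length, so $B$ contains a vertex at which a round starts. Let $q$ be the state of $\mathcal A$ at this vertex. It is active at level $j$. Since prover never fails, it is reached by a word that leads $\mathcal T$ to $c$.

No move of challenger leaves $B$, and neither does a move of the strategy. Therefore $X\subseteq S_j(q)$ for each condition $\mathsf{all}\,X$ in $\Phi$. For each condition $\mathsf{some}\,X$, the word chosen by the strategy is in $X\cap S_j(q)$. Thus $S_j(q)\models\Phi$, and the same holds for a member of $\mathcal M_j([q])\subseteq\mathcal F_{j,c}$ that contains $S_j(q)$. ◀

Consider now an execution of Step 4 without a restart. By Lemmas 6 and 9 and induction on $j$, each $\mathcal D_{j,c}$ consists of the minimal DFAs of the maximal members of $\mathcal F_{j,c}$. At most $N$ levels are nonempty, so the execution terminates. By Lemma 5(3), all levels after the first empty one are empty as well.

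It remains to see that $\mathcal T$ is correct. The learner has no separate test for this. The last call of Sat in each run of Max already serves as one.

▶ **Lemma 10.** *If Step 4 finishes without a restart, then $\mathcal T$ is the transition system of $\sim$.*

**Proof.** Let $\mathsf{depth}'$ denote the depth in the returned profile. By Lemma 5(2), a factorization that witnesses a depth in either profile can be moved to any later position. Hence $\mathsf{depth}'(uw)$ depends only on $\mathcal T(u)$ and $w$. It therefore suffices to show that the returned profile accepts $L$, because then $\mathcal T(u)=\mathcal T(v)$ implies $u\sim v$.

Assume that $i=\mathsf{depth}(\alpha)$ and $j=\mathsf{depth}'(\alpha)$ have different parity for some $\alpha$. Moving both witnesses to a common position, we obtain $\alpha=uw$, a word $u'$ with $\mathcal T(u')=\mathcal T(u)$, and languages
$$M\in\mathcal M_i([u]),\qquad M'\in\mathcal M_j([u'])\qquad\text{with}\qquad\mathsf{Prf}(w)\subseteq M\cap M'.$$

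Follow $w$ in the deterministic system with the states $([ux],x^{-1}M,x^{-1}M')$ for $x\in M\cap M'$. The transitions that are taken infinitely often form a strongly connected system $\Gamma$ with at most $N^3$ states. Write $w=xw'$ such that $w'$ is read inside $\Gamma$, starting from a state $s$. Let $P$ be the set of words that can be read from $s$ in $\Gamma$, and let $c=\mathcal T(ux)=\mathcal T(u'x)$. Then
$$\mathsf{Prf}(w')\subseteq P\subseteq x^{-1}M\cap x^{-1}M'.$$

We check the assumptions of Lemma 8 for the word $ux$ and the game at level $j+1$ with $\Phi=\mathsf{Out}(\mathcal D_{j+1,c})$.

- Condition (a) holds because the states of $\Gamma$ record the class.
- By Lemma 5(2), $P$ is contained in a member of $\mathcal M_i([ux])$. It is contained in no member of $\mathcal M_{i+1}([ux])$, because $\mathsf{depth}(\alpha)=i$. This is (b).
- We have $j+1\equiv i\pmod 2$.
- By Lemma 5(2), $P$ is contained in a member of $\mathcal M_j([u'x])$. So $P\subseteq L(D)$ for some $D\in\mathcal D_{j,c}$.
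- For each $H\in\mathcal D_{j+1,c}$ we have $P\not\subseteq L(H)$, because $\mathsf{depth}'(\alpha)=j$. A shortest word in $P\setminus L(H)$ has length at most $N^3\cdot N=\ell$. So $P\models\Phi$.

Hence $ux\in\mathsf{Win}(G(j+1,c,D,\Phi))$. Level $j$ is nonempty, so the learner processed level $j+1$, and the run of Max for $c$ ended with the call $\mathsf{Sat}_{j+1,c}(\Phi)$. By what we have shown, this call either caused a restart or answered "yes". Both are impossible. ◀

▶ **Theorem 11.** *Let $\mathcal A$ be a DPA for $L$ and let $N\ge\|\mathcal A\|$. In both readings of game queries,* GameInf *returns the safe profile of $\mathcal A$, which accepts $L$. It is deterministic and runs in time polynomial in $N$ and $|\Sigma|$.*

**Proof.** There are fewer than $N$ restarts. Each execution of Step 4 considers at most $N$ levels $j\ge1$ and at most $N$ states of $\mathcal T$. Until a restart, all answers of Sat are correct by Lemma 9. So each run of Max makes polynomially many calls, with lists of polynomial size, by Lemma 6. Each call evaluates at most $N$ arenas of polynomial size, which takes polynomial time by Lemma 7.

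In the last execution, $\mathcal T$ is the transition system of $\sim$ by Lemma 10. Then $\mathcal F_{j,c}=\mathcal M_j(c)$, so the output is the safe profile. It accepts $L$ by Lemma 5(4). ◀

## 5 Profile Size and Consequences

The safe profile was defined from an automaton, but the learner sees only the language.

▶ **Corollary 12.** *All DPAs for $L$ have the same safe profile.*

**Proof.** Given two such DPAs, run GameInf with a bound $N$ that is large enough for both. By Theorem 11, its output is the safe profile of each of them. ◀

We may therefore write $\|L\|$ for $\|\mathcal A\|$.

▶ **Proposition 13.**

1. *If $L$ has a DPA with $n$ states and $d$ priorities, then $\|L\|\le(d+1)n(n+1)$.*
2. *If the complement of $L$ has a history-deterministic co-Büchi automaton with $k$ states, then $\|L\|\le k(k+2)$.*

**Proof.** There are at most $d+1$ nonempty levels. Each has at most $n$ languages, and each language has a DFA with $n+1$ states. This proves (1).

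For (2) we use two facts from [1], which builds on [16]. First, a history-deterministic co-Büchi automaton can be made *nice* without adding states. In a nice automaton, all states are reachable and history-deterministic, the transitions respect residual languages, and the safe (non-rejecting) transitions are deterministic and lie on safe cycles. Second, if two nice automata are equivalent, then for each state of one there is an equivalent state of the other whose safe language contains that of the first.

As the complement of a co-Büchi language, $L$ has a DBA, for which $E_2=\emptyset$. Declaring the transitions in $E_1$ safe turns it into a nice co-Büchi automaton for the complement of $L$. By the second fact, applied in both directions, the members of $\mathcal M_1(c)$ are safe languages of states of class $c$ in the nice automaton with at most $k$ states. So level 1 contributes at most $k(k+1)$. Level 0 contributes the number of residuals, which is at most $k$. ◀

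There are history-deterministic co-Büchi automata with $O(k)$ states for which every equivalent DPA has $\Omega(2^k/k)$ states [16]. For their complements, GameInf runs in time polylogarithmic in the size of a smallest DPA.

The bound $N$ can be traded for equivalence queries, which do not have to return counterexamples.

▶ **Corollary 14.** *Without a size bound, every regular ω-language $L$ can be learned in time polynomial in $\|L\|$ and $|\Sigma|$ from game queries and at most $\lceil\log_2\|L\|\rceil+1$ yes/no equivalence queries on profiles.*

**Proof.** Run GameInf for $N=1,2,4,\dots$, and abort a run when it exceeds the time bound of Theorem 11. Submit each returned profile as an equivalence query. The first $N\ge\|L\|$ succeeds. ◀

In the sure reading, this is Angluin's usual model for a class of tree languages. Consider infinite binary trees in which each node carries an owner in $\{0,1\}$ and a label in $\Sigma\cup\{\varepsilon\}$. The owner of a node chooses the child at which the play continues. Let $W(L)$ be the regular language of those trees in which Player 0 can ensure that the labels spell a word in $L$. If $L$ is a parity condition, then the $\varepsilon$-free trees in $W(L)$ form the game language that witnesses the strictness of the alternation hierarchy [5]. So these tree languages have unbounded parity index.

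▶ **Corollary 15.** *The tree languages $W(L)$ for regular $L$ can be learned from membership queries on regular trees and equivalence queries, in time polynomial in the size of a smallest DPA for $L$. Hypotheses are represented by profiles.*

**Proof.** An arena can be converted in polynomial time into a finite graph that unfolds to a tree with the same winner. For this we move the labels to new vertices, split choices into binary ones, and duplicate single successors. By determinacy, a query for Player 1 is the negation of the query for Player 0. Finally, $W(L)=W(L')$ holds if and only if $L=L'$, as the trees whose branches all spell the same word show. Now apply Corollary 14 and Proposition 13. ◀

The usual simulation of an active learner by a passive one [14] gives learning in the limit in the sense of [15]. Here a sample is a finite set of game queries with their answers. We make no claim about consistency on samples that do not contain the characteristic one.

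▶ **Corollary 16.** *There is a polynomial-time passive learner with the following property. Every regular $L$ has a sample $S^L$, of size polynomial in $\|L\|$ and $|\Sigma|$, such that the learner returns the safe profile of $L$ on every sample that contains $S^L$ and is consistent with $L$.*

**Proof.** On a sample $S$, run GameInf for each $N$ up to the size of $S$, and look up the answers in $S$. Abort a run if an answer is missing or the time bound is exceeded. Return the result for the largest $N$ whose run finishes, or any fixed profile if none does.

Let $S^L$ contain the queries of the run for $N=\|L\|$, and one more query of size at least $\|L\|$. On a consistent superset of $S^L$, the selected $N$ is at least $\|L\|$, and Theorem 11 applies. ◀

## 6 Conclusion

We have shown that every regular ω-language can be reconstructed in polynomial time from the winners of finite games. The exponential intersection in [7] is avoided because a game can require one unnamed state to satisfy many conditions at once. This lets an ordinary DFA learner recover the safe languages one at a time.

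Without equivalence queries, both players are needed. If only Player 0 ever has choices, then a query distinguishes $\Sigma^\omega$ from $\Sigma^\omega\setminus y\Sigma^\omega$ only if all its paths begin with $y$. So $2^k$ queries are needed to exclude all $y\in\{a,b\}^k$. The case of Player 1 is symmetric.

We do not know whether the two players have to occur in the same query, that is, whether subset and superset queries for safety languages suffice. We also leave open whether the games of Step 2 can be simulated efficiently by membership and equivalence queries on words. Since the games of Step 3 only add a finite prefix, this is the essential step towards learning DPAs in the classical model by our method.
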